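# The normal law for optimal group testing with contiguous or short pools

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $N$ specimens in a row is contaminated with a fixed probability $p$, independently of the others. We consider all adaptive procedures that identify the contaminated specimens without error, using pools that are either intervals of the row or arbitrary sets of span at most a fixed number $w$. This class contains the binary search scheme and the other classical procedures.

For every $p$ we describe the best possible behavior of the number of tests $T(N)$ in this class, without having to find the optimal procedure. There are constants $c$ and $\sigma$ with the following properties. The least expectation of $T(N)$ is $cN+O(1)$, and a strong converse holds at $cN$ on the scale $\sqrt N$. Some procedures with expectation $cN+O(1)$ have $(T(N)-cN)/\sqrt N$ asymptotically normal with variance $\sigma^2$. No procedures do asymptotically better for any nondecreasing convex loss, and all that do equally well for one such loss, strictly convex and of at most exponential growth, have the same normal limit. The constant $\sigma$ is positive exactly below Ungar's cutoff. Optimality of the expectation alone does not imply normality.

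## 1 Introduction

Let $N$ specimens be arranged in a row, and let $\xi_1,\dots,\xi_N$ be independent indicators of contamination, with $\mathbb P\{\xi_i=1\}=p=1-q$ and $0<p<1$ fixed. A test of a pool tells whether the pool contains a contaminated specimen. A *procedure* chooses pools one after another, using the earlier outcomes and possibly a random device, until the outcomes determine every $\xi_i$. We write $T(N)$ for its number of tests.

Papanicolaou [10] analyzed the procedure that halves every positive pool, and proved that its number of tests is asymptotically normal. He also pointed out that the optimal procedure is unknown in general. By a theorem of Ungar [13], individual testing minimizes the expectation when

$$p\ge p^*:=\frac{3-\sqrt5}{2}.$$

This raises a question. Is the normal law only a feature of simple recursive schemes, or does it also govern the best procedures?

We answer this for every $p$, under a geometric restriction on the pools. A finite set of integers has *span at most $w$* if it lies within $w$ consecutive integers. Fix $w\ge1$ and a nonempty family $\mathcal F$ of finite nonempty subsets of $\mathbb Z$, the *admissible pools*, such that:

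- **(F1)** $\mathcal F$ is closed under translations and under nonempty intersections with intervals. In particular, it contains the singletons.
- **(F2)** Every member of $\mathcal F$ is an interval or has span at most $w$.

Unless stated otherwise, procedures use only admissible pools. They may overlap pools freely and return to any part of the row at any time.

The family of intervals already covers the procedures of Dorfman [3], Hwang [6] and Papanicolaou [10]. It also covers the nested procedure that goes back to Sobel and Groll [12], in the form studied in [1], [16]. Intervals of bounded length give another example. If all sets of span at most $w$ are admitted, every procedure on blocks of $w$ specimens is available, so the optimal cost per specimen tends to the unrestricted optimum as $w\to\infty$.

We show that the least expected number of tests is $cN+O(1)$ for a constant $c$. Put

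$$Y(N):=\frac{T(N)-cN}{\sqrt N},\tag{1.1}$$

and let $Z$ be a standard normal variable. Our main result is that there is a constant $\sigma\ge0$ such that

$$\lim_{N\to\infty}\ \min_{\text{procedures}}\mathbb E\,[f(Y(N))]=\mathbb E\,[f(\sigma Z)]\tag{1.2}$$

for every nondecreasing convex $f$ of at most exponential growth. For instance, $f(y)=(y-z)^+$ measures the expected excess over a laboratory capacity of $cN+z\sqrt N$ tests. One sequence of procedures attains the limit for all these $f$ at once. If $f$ is strictly convex, then every sequence attaining the limit has $Y(N)\xrightarrow{d}\sigma Z$.

The earlier distributional results that we know for adaptive testing at fixed $p$ concern explicit procedures. Besides [10], they include Aldridge's concentration bound for generalized binary splitting [1] and the limit theorems of Skorniakov and Čižikovienė for pairwise testing [11]. Johnson [7] proved strong converses for arbitrary procedures at the counting bound. Our converse is located at the true optimum of the class, whether or not it equals that bound.

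Several tools come from control theory. We use the martingale of the value function as in [2], and the exponential criterion of Howard and Matheson [5]. Central limit theorems for finite controlled Markov chains go back to Mandl [8]. A least and a greatest variance among optimal strategies also appear in coding with feedback [14]. Our problem has neither a bounded state space nor a prescribed order of work, since positive pools can form arbitrarily long overlapping chains. The observation that makes it tractable is that contaminated specimens cut such chains, and that the place of the cut can be given a law that does not depend on the positive pools.

Section 2 develops this observation and proves the estimate of the expectation and the strong converse (Theorem 1). Section 3 constructs $\sigma$ (Theorem 2) and shows that $\sigma>0$ exactly when $p<p^*$, provided adjacent pairs are admissible (Proposition 1). It then proves the main result (Theorem 3) and treats a fixed budget of tests (Theorem 4 and Corollary 2). The Appendix contains three auxiliary statements. We do not settle the case of completely unrestricted pools; Remark 2 gives a partial result in that direction.

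## 2 The optimal expectation

Constants may depend on $p$, $w$ and $\mathcal F$, but not on the procedure or the number of specimens.

### 2.1 States and walls

A *state* on a finite interval $I$ is a nonempty set $S\subseteq\{0,1\}^I$ consisting of the configurations compatible with the outcomes of some admissible tests in $I$. It carries the conditional law of the $\xi_i$. A specimen is *cleared* if it belongs to a negative pool, and *live* otherwise. Thus a specimen known to be contaminated is live. A test is *informative* if both its outcomes are possible.

Changing a live specimen from clean to contaminated never leads out of $S$. Hence, for every live specimen $i$,

$$\mathbb P\{\xi_i=1\mid S,\ \text{the values of any set of other specimens}\}\ge p.\tag{2.1}$$

For a random variable $X$ set

$$\mathcal E_\theta[X]:=\frac1\theta\ln\mathbb E\,[e^{\theta X}]\quad(\theta\ne0),\qquad \mathcal E_0[X]:=\mathbb E[X].\tag{2.2}$$

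This functional is monotone in $X$, is additive for independent variables, and can be computed by successive conditioning. Let $v_\theta(S)$ be the least value of $\mathcal E_\theta[T]$, where $T$ is the number of tests of a procedure started from $S$. A procedure attaining it is *$\theta$-optimal*. We write $v_\theta(N)$ for the value on $N$ untested specimens, and $v:=v_0$.

Individual testing shows that $0\le v_\theta(S)\le|I|$. Unless $S$ is a single configuration,

$$v_\theta(S)=1+\min\mathcal E_\theta[v_\theta(S')],\tag{2.3}$$

where the minimum is over informative tests and $S'$ is the state after the test.

We need two general facts. First, if a preliminary procedure, possibly randomized, uses $K$ tests and leads from $S$ to $S'$, then

$$\mathcal E_\theta[v_\theta(S')]\le v_\theta(S)\le\mathcal E_\theta[K+v_\theta(S')].\tag{2.4}$$

The left inequality holds because a procedure for $S$ is also a procedure for $S'$. The right one holds because we can run the preliminary procedure and then continue optimally.

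Second, suppose that $S$ is a product of states on disjoint intervals, and that every informative test is equivalent to an admissible test of one factor. Then $v_\theta(S)$ is the sum of the values of the factors, by induction from (2.3).

We now describe how to produce such a product. Fix $S$ and a final subinterval $R_0$ of $I$. The first *cell* consists of the $w$ consecutive positions beginning at the first live specimen of $R_0$, truncated at the end of $I$. Let $R_1$ be the part of $I$ to its right. The second cell and $R_2$ are obtained from $R_1$ in the same way, and so on. Once no live specimen is left, the remaining cells and sets $R_g$ are empty. For $g\ge1$,

$$\begin{gathered}\text{an admissible pool with live members both inside and outside }R_g\\ \text{contains a live member of the }g\text{-th cell.}\end{gathered}\tag{2.5}$$

Indeed, a pool of span at most $w$ that meets $R_g$ cannot reach to the left of this cell. An interval that does so contains the first position of the cell, which is live.

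Let $S_g$ be the state on $R_g$ obtained by declaring all live specimens outside $R_g$ contaminated. Its constraints are the cleared specimens in $R_g$ and the positive pools whose live members all lie in $R_g$. By (2.5), further tests to the left of $R_0$ change neither the cells nor the states $S_g$ with $g\ge1$.

Call a cell a *wall* if all its live specimens are contaminated. The *scan* of $R_0$ examines the cells in order and tests their live specimens individually. By (2.1), the conditional probability $u$ that the next cell is a wall is at least

$$\alpha:=p^w.$$

If the cell turns out to be a wall, the scan stops with probability $\alpha/u$. Otherwise it continues. This is the splitting device used for Markov chains [9].

The number $G$ of cells examined satisfies $\mathbb P\{G=i\}=\alpha(1-\alpha)^{i-1}$, whatever the state, and the scan uses at most $wG$ tests. By (2.5) and (F1), it leaves a product of $S_G$ and a state on $I\setminus R_G$, with every informative test confined to one factor. Scans to the left are defined symmetrically.

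**Lemma 1.** Let $D:=2w/\alpha$. There is $\theta_0>0$ such that the following hold for $|\theta|\le\theta_0$. If an informative pool with $k$ live members leads from $S$ to $S^+$ or $S^-$, then

$$|v_\theta(S^+)-v_\theta(S^-)|\le k+w+2D.\tag{2.6}$$

Moreover, for all $a,b\ge1$,

$$v_\theta(a)+v_\theta(b)-2D\le v_\theta(a+b)\le v_\theta(a)+v_\theta(b).\tag{2.7}$$

*Proof.* Since $\mathbb E[wG]=D/2$, we can choose $\theta_0>0$ with $\mathbb E[wG\,e^{\theta_0(D+w)G}]\le D$. Put $y_g:=v_\theta(S_g)$ and $\bar y_g:=\mathcal E_\theta[y_{g+G}]$. We claim that

$$\bar y_g\le y_g\le\mathcal E_\theta[y_{g+G}+wG]\le\bar y_g+D,\qquad g\ge0.\tag{2.8}$$

The first two inequalities are (2.4) for the scan of $S_g$ from its left end.

For the third we use downward induction. Assume that $y_h\le\bar y_h+D$ for all $h>g$; both $y_h$ and $\bar y_h$ vanish for large $h$. As $G$ is memoryless, $\bar y_{h-1}$ lies between $\bar y_h$ and $y_h$. It follows that $|y_{g+i}-\bar y_g|\le Di$ for $i\ge1$.

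The difference $\mathcal E_\theta[y_{g+G}+wG]-\bar y_g$ equals $\mathcal E_\theta[wG]$ computed under the probability with density

$$e^{\theta(y_{g+G}-\bar y_g)}\le e^{|\theta|DG}.$$

Under any probability, $\mathcal E_\theta[X]\le\mathbb E[Xe^{|\theta|X}]$ for $X\ge0$. The difference is therefore at most $\mathbb E[wG\,e^{|\theta|(D+w)G}]\le D$, which proves (2.8).

For (2.6), start from $S^+$ or $S^-$. Test individually the live specimens in the smallest interval containing the pool; there are at most $k+w$ of them. Then scan to the right and to the left of this interval. The numbers of cells examined are independent geometric variables $G$ and $G'$. The value left afterwards is $y_G+y'_{G'}$, where primes refer to the left side. The numbers $y_g,y'_g$ with $g\ge1$ are the same for $S^+$ and $S^-$. By (2.4) and (2.8),

$$\bar y_0+\bar y_0'\le v_\theta(S^\pm)\le\bar y_0+\bar y_0'+k+w+2D.$$

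For the left inequality of (2.7), scan an untested row in both directions from the point between $a$ and $a+1$. This gives

$$v_\theta(a+b)\ge\bar y_0+\bar y'_0\ge v_\theta(b)+v_\theta(a)-2D.$$

The right inequality follows by treating the two parts separately. ■

By (2.7), $v_\theta(N)$ is subadditive and $v_\theta(N)-2D$ is superadditive. Hence $c_\theta:=\lim_N v_\theta(N)/N$ exists, and

$$c_\theta N\le v_\theta(N)\le c_\theta N+2D,\qquad|\theta|\le\theta_0.\tag{2.9}$$

The constant of the introduction is $c:=c_0$.

### 2.2 The expectation and the tails of $T(N)$

Consider a procedure that makes only informative tests. Let $S(t)$ be its state after $t$ tests, and put $T=T(N)$. For $|\theta|\le\theta_0$, Doob's decomposition gives

$$t+v_\theta(S(t))=v_\theta(N)+M_t+A_t,\qquad0\le t\le T,\tag{2.10}$$

where $M_t$ is a martingale, $A_t$ is predictable, and $M_0=A_0=0$. Let $Q_t$ be the sum of the conditional variances of the first $t$ increments of the martingale. We write $M,A,Q$ for the values at time $T$. Unless another value is specified, they refer to $\theta=0$. In that case (2.3) and (2.4) show that the increments of $A_t$ lie in $[0,1]$.

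By (2.1), a pool with $k$ live members is negative with conditional probability $\pi\le q^k$. The corresponding increment is

$$\Delta M=d\,(\mathbf 1_{\text{negative}}-\pi),\qquad |d|\le k+w+2D.$$

Since $|d|\pi$ is bounded, the conditional expectation of $q^{-|\Delta M|}$ is bounded by a constant. Thus there is $C_1\ge1$ such that, for all sufficiently small $|\lambda|$,

$$\mathbb E[(\Delta M)^2\mid\text{past}]\le C_1,\qquad\mathbb E[e^{\lambda\Delta M}\mid\text{past}]\le e^{C_1\lambda^2}.\tag{2.11}$$

**Lemma 2.** There is $\theta_1>0$ such that, for $|s|,|\theta|\le\theta_1$,

$$\ln\mathbb E\left[e^{s(T-v_\theta(N))}\right]\le8C_1(s^2+\theta^2)N+2|s|a\tag{2.12}$$

in each of the following cases:

(i) the procedure is $\theta$-optimal, and $a=0$;

(ii) the procedure is arbitrary, $s\le0$, and $\theta=a=0$;

(iii) $\theta=0$, and the procedure makes only informative tests and has $A\le a$ almost surely.

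*Proof.* In case (ii) we may omit the uninformative tests. By (2.11),

$$\mathbb E\left[e^{\lambda M-C_1\lambda^2T}\right]\le1,\qquad M=T-v_\theta(N)-A.$$

In case (i), equation (2.3) gives $\Delta A=-\mathcal E_\theta[\Delta M\mid\text{past}]$, so $|A|\le C_1|\theta|T$. In case (ii) we will have $\lambda\le0$, so that $\lambda A\le0$. Hence in all three cases

$$\mathbb E\left[e^{(\lambda-2C_1(\lambda^2+\theta^2))T}\right]\le e^{\lambda v_\theta(N)+|\lambda|a}.$$

Take $\lambda=s+8C_1(s^2+\theta^2)$. If $\theta_1$ is small, the coefficient of $T$ is at least $s$. When $\theta=0$, the number $\lambda$ also has the sign of $s$, and $|\lambda|\le2|s|$. Since $0\le v_\theta(N)\le N$, formula (2.12) follows. ■

Cases (i) and (ii) with $\theta=0$, together with Jensen's inequality, give

$$0\le\frac{c_s-c}{s}\le8C_1\qquad\text{for small }s\neq0.\tag{2.13}$$

**Theorem 1.** For all $N$,

$$cN\le v(N)\le cN+4wp^{-w}.\tag{2.14}$$

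There is $\gamma>0$ such that every procedure satisfies

$$\mathbb P\{T(N)\le v(N)-x\}\le e^{-\gamma x^2/N},\qquad x\ge0.\tag{2.15}$$

Every procedure of least expectation also satisfies $\mathbb P\{T(N)\ge v(N)+x\}\le e^{-\gamma x^2/N}$ for $0\le x\le N$.

*Proof.* Formula (2.14) is (2.9) with $\theta=0$. For $x\le N$, the tail bounds follow from Lemma 2 and Markov's inequality, with $|s|$ a small constant multiple of $x/N$. For $x>N$ the event in (2.15) is empty. ■

In particular, the finite recursion (2.3) approximates $c$ to any prescribed accuracy, with an explicit error bound.

## 3 The behavior of $T(N)$ as $N\to\infty$

### 3.1 The least and the greatest variance

For $\theta$-optimal procedures with $|\theta|\le N^{-1/2}$, formulas (2.9), (2.12) and (2.13) give

$$\limsup_N\mathbb E\left[e^{\lambda|Y(N)|}\right]<\infty\qquad\text{for every }\lambda>0,\tag{3.1}$$

uniformly in $\theta$. Whenever $\mathbb E[e^{|Y(N)|}]$ is bounded, Lemma A1 of the Appendix gives

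$$\mathcal E_s[T(N)]=\mathbb E[T(N)]+\frac s2\mathbb V[T(N)]+O\left(s^2N^{3/2}\right),\qquad|s|\le\frac1{2\sqrt N},\tag{3.2}$$

where $\mathbb V$ denotes variance.

**Theorem 2.** The limits

$$\sigma^2:=\lim_{\theta\to0^+}\frac{2(c_\theta-c)}\theta,\qquad\bar\sigma^2:=\lim_{\theta\to0^-}\frac{2(c_\theta-c)}\theta\tag{3.3}$$

exist. For each $\varsigma\in\{\sigma,\bar\sigma\}$ there are procedures satisfying (3.1) with

$$\mathbb E[T(N)]=cN+O(1),\qquad\mathbb V[T(N)]=\varsigma^2N+o(N).\tag{3.4}$$

*Proof.* Put $\rho(\theta):=(c_\theta-c)/|\theta|$, which is bounded by (2.13). For small $\theta\neq0$, take a $\theta$-optimal procedure on $n:=\lceil|\theta|^{-4/3}\rceil$ specimens. Let $T$ be its number of tests, and let $e:=\mathbb E[T]-cn\ge0$. If $1\le\theta'/\theta\le2$, then (2.9) and (3.2) give

$$n(c_{\theta'}-c)\le e+\frac{\theta'}2\mathbb V[T]+O(1),\qquad n(c_\theta-c)\ge e+\frac\theta2\mathbb V[T]-O(1).$$

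Divide these by $n|\theta'|$ and $n|\theta|$ respectively. Since $e\ge0$, we obtain

$$\rho(\theta')\le\rho(\theta)+O\left(|\theta|^{1/3}\right).$$

Summing the errors along a geometric progression, we get $\rho(\theta')\le\rho(\theta)+O(|\theta'|^{1/3})$ whenever $\theta'$ is small and $\theta'/\theta\ge1$. Hence $\limsup\rho\le\liminf\rho$ on each side of $0$, which proves (3.3).

Next fix $\omega>0$ and take a $\theta$-optimal procedure on $N$ specimens with $\theta=\pm\omega/N$. The plus sign corresponds to $\varsigma=\sigma$ and the minus sign to $\varsigma=\bar\sigma$. Put

$$e:=\mathbb E[T(N)]-cN\geq0,\qquad x:=\pm\frac\omega2\left(\frac{\mathbb V[T(N)]}N-\varsigma^2\right).$$

Formulas (2.9), (3.2) and (3.3), used at $\theta$ and at $2\theta$, give

$$e+x\le2D+o(1),\qquad e+2x\ge-o(1).$$

Therefore $e\le4D+o(1)$ and $|x|\le2D+o(1)$. Letting $\omega\to\infty$ sufficiently slowly with $N$ yields (3.4). ■

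The next proof adds artificial contamination to compare two prevalences. It is a quantitative form of the monotonicity in $p$ studied by Yao and Hwang [15].

**Proposition 1.** We have $\sigma^2\ge p^5(1-c)^2/q$, and $\sigma=0$ if $c=1$. If pairs of adjacent specimens are admissible, then $\sigma>0$ if and only if $p<p^*$.

*Proof.* Fix a procedure. Mark each specimen independently with probability $\epsilon$, and run the procedure as if the marked specimens were contaminated. It then sees prevalence $p':=p+q\epsilon$; let $\mathbb E'$ denote expectation at this prevalence. Pools containing a marked specimen need not be tested. At the end, test the marked specimens individually. This is a valid procedure at prevalence $p$.

Let $T^+$ and $K$ be the numbers of positive tests and of contaminated specimens in the simulated run. Given that run, each positive pool contains a marked specimen with probability at least $\epsilon/p'$. Since $\epsilon N=(\epsilon/p')\mathbb E'[K]$,

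$$v(N)\le\mathbb E'[T]-\frac\epsilon{p'}\,\mathbb E'[T^+-K].\tag{3.5}$$

Every contaminated specimen is the only contaminated member of some tested pool, since otherwise its value would not be determined. Thus $T^+-K$ is at least the number of tests with two or more contaminated members. Every clean specimen is cleared by a negative test. Writing $k$ for the number of live members of a test, we have

$$N-T=\sum_{\text{negative tests}}(k-1)-(T^+-K)\le\sum_{\text{negative tests}}(k-1)^+.$$

A test with $k\ge2$ contributes at most $(k-1)(1-p')^k\le1/p'$ to the conditional expectation of the last sum. By (2.1), it has at least two contaminated members with conditional probability at least $p'^2$. So $\mathbb E'[T^+-K]\ge p'^3(N-\mathbb E'[T])$, and (3.5) gives

$$N-\mathbb E'[T]\le\frac{N-v(N)}{1+\epsilon p^2}.$$

Apply this to the procedures (3.4) with $\varsigma=\sigma$, taking $\epsilon=t/\sqrt N$ for fixed $t>0$. Then

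$$\mathbb E'[T]-\mathbb E[T]\ge tp^2(1-c)\sqrt N-O(1).$$

On the other hand, the Cauchy–Schwarz inequality applied to the likelihood ratio gives

$$(\mathbb E'[T]-\mathbb E[T])^2\le\mathbb V[T]\left[(1+\epsilon^2q/p)^N-1\right].$$

Letting $N\to\infty$ and then $t\to0$ proves the lower bound.

If $c=1$, then $c\le c_\theta\le1$ for $\theta>0$, so $\sigma=0$. Ungar's theorem [13] gives $c=1$ for $p\ge p^*$. For $p<p^*$, binary search on a pair costs $3-q-q^2<2$ tests on average [10], so $c<1$. ■

We now show that a procedure which loses little in expectation has its variance between the two extremes.

**Lemma 3.** There is a constant $C$ with the following property. Fix $0<\delta\le1/4$. Uniformly over procedures on $n$ specimens that make only informative tests and have $A\le\delta\sqrt n+1$ almost surely, both

$$\frac{\mathbb V[T(n)]}n\qquad\text{and}\qquad\mathbb E\left[\min\{Q/n,\,2C_1\}\right]$$

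lie between $\sigma^2-C\sqrt\delta-o(1)$ and $\bar\sigma^2+C\sqrt\delta+o(1)$ as $n\to\infty$. In particular, $\sigma\le\bar\sigma$.

*Proof.* By Lemma 2(iii), $\mathbb E[e^{|Y(n)|}]$ is bounded, so (3.2) applies. Also $\mathbb E[T(n)]\le cn+\delta\sqrt n+O(1)$. Insert these facts into $\mathcal E_\theta[T(n)]\ge c_\theta n$ for $\theta=\pm\sqrt{\delta/n}$, and divide by $|\theta|n$. By (3.3), this gives the bounds on the variance.

By (2.10), the standard deviations of $T(n)$ and $M$ differ by at most $\delta\sqrt n+1$. Furthermore, $\mathbb E[M^2]=\mathbb E[Q]$ and $Q\le C_1T(n)$. Thus $\mathbb E[Q]/n=\mathbb V[T(n)]/n+O(\delta)+o(1)$. The exponential moment bound gives $\mathbb E[(T(n)-2n)^+]\to0$, so the truncation changes the expectation by $o(1)$.

The last assertion follows by taking a $0$-optimal procedure, for which $A=0$, and letting $\delta\to0$. ■

### 3.2 A Brownian lower bound for an arbitrary procedure

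Lemma 3 concerns averages. To get a statement that holds with high probability, we cut the row into many blocks.

Take any sequence of procedures, and set

$$m:=\lfloor N^{1/4}\rfloor,\qquad h:=\lfloor N^{1/8}\rfloor,\qquad n:=\lfloor N/m\rfloor-h.$$

Mark $m$ blocks of $n$ consecutive specimens, separated by gaps of length $h$. Let $\mathcal G_0$ be generated by the random device of the procedure and all $\xi_i$ outside the blocks. Let $\mathcal B\in\mathcal G_0$ be the event that some gap is entirely clean. Its probability is at most $mq^h$, which decays faster than any power of $N$.

For large $N$, a pool meeting two blocks is an interval containing a gap, so it is positive off $\mathcal B$. Hence, off $\mathcal B$, each test either has an outcome determined by $\mathcal G_0$ and the earlier outcomes, or is equivalent to an informative admissible test in one block. We keep only the tests of the second kind, and let $\mathcal G_t$ include the outcomes of the first $t$ of them. They solve $m$ independent problems in some interleaved order.

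Let $T^{(j)},M^{(j)},A^{(j)},Q^{(j)}$ be the quantities of Subsection 2.2 for block $j$, with $\theta=0$. From now on $M_t,A_t,Q_t$, and their final values $M,A,Q$, denote the sums over all blocks. On $\mathcal B$ we keep no tests and set them to zero. Then $M_t$ is a martingale with predictable quadratic variation $Q_t$, and $A\ge0$. Since $v(n)\ge cn$,

$$Y(N)\ge\frac{M+A}{\sqrt N}-\eta_N\quad\text{off }\mathcal B,\qquad\eta_N:=\frac{N-mn}{\sqrt N}\to0.\tag{3.6}$$

Prolong the martingale after the last test by independent symmetric $\pm1$ steps, and define

$$\tau(u):=\max\{t:Q_t\le uN\},\qquad B_N(u):=\frac{M_{\tau(u)}}{\sqrt N}.$$

Each $\tau(u)$ is a stopping time, because $Q_t$ is predictable. By (2.11), $Q_{\tau(u)}/N\to u$. The increments have uniformly bounded conditional exponential moments, and at most $N^2+2^wN$ tests are kept, so the Lindeberg condition holds. By Theorem A1,

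$$B_N\xrightarrow{d}B,\qquad\text{while}\qquad\frac M{\sqrt N}=B_N(Q/N),\tag{3.7}$$

where $B$ is standard Brownian motion.

**Proposition 2.** For every sequence of procedures and all $L,\epsilon>0$,

$$\mathbb P\left\{A\le L\sqrt N,\ \ Q/N\notin[\sigma^2-\epsilon,\ \bar\sigma^2+\epsilon]\right\}\to0.\tag{3.8}$$

*Proof.* Let $K:=2C_1$, and for small $\delta>0$ put

$$\Gamma_j:=\min\{Q^{(j)}/n,K\},\qquad I_j:=\mathbf 1\{A^{(j)}>\delta\sqrt n\}.$$

Consider any procedure with informative tests for block $j$ alone. Modify it by switching to a $0$-optimal continuation as soon as its accumulated $A^{(j)}$ exceeds $\delta\sqrt n$. The modified procedure satisfies the hypothesis of Lemma 3, and it has the same $\Gamma_j$ when $I_j=0$. Therefore, if $\delta$ is small and $n$ is large, every such procedure satisfies

$$\mathbb E[\Gamma_j+KI_j]\ge\sigma^2-\epsilon/4,\qquad\mathbb E[K-\Gamma_j+KI_j]\ge K-\bar\sigma^2-\epsilon/4.$$

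Both variables lie in $[0,2K]$ and depend only on the tests and outcomes in block $j$. By Lemma A2, with probability tending to one,

$$\sigma^2-\frac\epsilon2-\frac Km\sum_jI_j\le\frac1m\sum_j\Gamma_j\le\bar\sigma^2+\frac\epsilon2+\frac Km\sum_jI_j.$$

On the event $A\le L\sqrt N$ we have $\sum_jI_j\le L\sqrt N/(\delta\sqrt n)=O(\sqrt m)$.

It remains to remove the truncation. If $A\le L\sqrt N$ and $T^{(j)}>2n$, then by (2.10) the martingale of block $j$ is at least $n-L\sqrt N$ after $2n$ tests of that block. By (2.11) and Chebyshev's inequality, this has probability $O(1/n)$. Since $m/n\to0$, we may assume that $T^{(j)}\le2n$ for all $j$. Then $Q=n\sum_j\Gamma_j$, and $mn/N\to1$ finishes the proof. ■

### 3.3 The optimal limiting distribution

We can now prove the main result. A function $g$ has *at most exponential growth* if $|g(y)|\le Ce^{C|y|}$ for some $C$.

**Theorem 3.** Let $0<p<1$, let $\mathcal F$ satisfy (F1) and (F2), and let $f:\mathbb R\to\mathbb R$ be nondecreasing and convex.

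(i) Every sequence of procedures satisfies

$$\liminf_N\mathbb E[f(Y(N))]\ge\mathbb E[f(\sigma Z)].\tag{3.9}$$

(ii) If $f$ is strictly convex and $\mathbb E[f(Y(N))]\to\mathbb E[f(\sigma Z)]<\infty$, then $Y(N)\xrightarrow{d}\sigma Z$.

(iii) There is a sequence of procedures with $\mathbb E[T(N)]=v(N)+O(1)$ for which $\mathbb E[g(Y(N))]\to\mathbb E[g(\sigma Z)]$ for every continuous $g$ of at most exponential growth.

*Proof.* First suppose that $\mathbb E[Y(N)]$ is bounded above. By (3.6), $\mathbb E[A]=O(\sqrt N)$. Markov's inequality and Proposition 2 then provide numbers $u_N\ge0$ with $u_N\to\sigma^2$ and $\mathbb P\{Q<u_NN\}\to0$.

Let $\tau$ be the smaller of $\tau(u_N)$ and the number of tests kept. Define

$$U_N:=\frac{M_\tau}{\sqrt N}-\eta_N\quad\text{off }\mathcal B,\qquad U_N:=-\sqrt N\quad\text{on }\mathcal B.$$

For each $N$ this variable is bounded and $\mathcal G_\tau$-measurable. Formulas (3.6) and (3.7), and optional stopping, give

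$$U_N\xrightarrow{d}\sigma Z,\qquad\mathbb E[U_N]\to0,\qquad\mathbb E[Y(N)\mid\mathcal G_\tau]\ge U_N.\tag{3.10}$$

The same argument applies along subsequences.

(i) We may assume that $f$ is nonconstant and pass to a subsequence along which $\mathbb E[f(Y(N))]$ is bounded above. Then so is $\mathbb E[Y(N)]$, by Jensen's inequality. Let $f'\ge0$ be the right derivative, and put

$$\beta(y,u):=f(y)-f(u)-f'(u)(y-u)\ge0.$$

The last relation in (3.10) yields

$$\mathbb E[f(Y(N))]\ge\mathbb E[f(U_N)]+\mathbb E[\beta(Y(N),U_N)].\tag{3.11}$$

Fatou's lemma, applied to $f$ minus a supporting line, and the first two relations in (3.10) give $\liminf\mathbb E[f(U_N)]\ge\mathbb E[f(\sigma Z)]$. This proves (3.9).

(ii) Under the hypothesis, (3.11) forces $\mathbb E[\beta(Y(N),U_N)]\to0$. If $y\ge u+2\eta$ with $\eta>0$, convexity gives

$$\beta(y,u)\ge f(u+2\eta)-2f(u+\eta)+f(u).$$

The right side is positive and continuous in $u$. The symmetric bound holds for $y\le u-2\eta$. Since $U_N$ is tight, $Y(N)-U_N\to0$ in probability.

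(iii) Take the procedures (3.4) with $\varsigma=\sigma$, so that $\mathbb E[Y(N)]\to0$ and $\mathbb E[Y(N)^2]\to\sigma^2$. Let $W_N:=\mathbb E[Y(N)\mid\mathcal G_\tau]$. By (3.10), $W_N-U_N$ is nonnegative and its mean tends to zero. Hence $W_N\xrightarrow{d}\sigma Z$ and $\liminf\mathbb E[W_N^2]\ge\sigma^2$. Consequently,

$$\mathbb E[(Y(N)-W_N)^2]=\mathbb E[Y(N)^2]-\mathbb E[W_N^2]\to0.$$

Thus $Y(N)\xrightarrow{d}\sigma Z$, and (3.1) supplies the uniform integrability. ■

**Corollary 1.** Formula (1.2) holds for every nondecreasing convex $f$ of at most exponential growth. If $f$ is also strictly convex, every choice of minimizing procedures has $Y(N)\xrightarrow{d}\sigma Z$.

For example, let adjacent pairs be admissible and let $p<p^*$. Any procedures minimizing $\mathbb E[e^{T(N)/\sqrt N}]$ satisfy (3.1). By Corollary 1 and Proposition 1, they therefore have

$$\frac{T(N)-\mathbb E[T(N)]}{\sqrt{\mathbb V[T(N)]}}\xrightarrow{d}Z,$$

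with convergence of all moments. This is the conclusion obtained in [10] for the binary search scheme.

**Remark 1.** If $\sigma=\bar\sigma$, then every sequence with $\mathbb E[T(N)]=v(N)+o(\sqrt N)$ has $Y(N)\xrightarrow{d}\sigma Z$. Indeed, (3.6) shows that $A/\sqrt N$ and $Y(N)-M/\sqrt N$ tend to zero in probability, and (3.7) and (3.8) apply. The equality can fail, as the next example shows.

**Example 1.** Let $p=p^*$ and let adjacent pairs be admissible. Then $v(N)=N$ and $\sigma=0$. Binary search on a pair has expectation $3-q-q^2=2$ and positive variance. Applying it to disjoint pairs is therefore $0$-optimal, and Lemma 3 gives $\bar\sigma>0$.

Now test the first specimen alone. Continue individually if it is contaminated, and in pairs otherwise. This procedure has exactly the least expectation, but $Y(N)$ converges to a mixture of a point mass and a nondegenerate normal law. Thus strict convexity cannot be dropped from Theorem 3(ii).

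### 3.4 A fixed budget of tests

Let $\Pi_N(z)$ be the greatest probability with which a procedure can finish within $cN+z\sqrt N$ tests.

**Theorem 4.** For every real $z$,

$$\max_{\varsigma\in\{\sigma,\bar\sigma\}}\mathbb P\{\varsigma Z<z\}\le\liminf_N\Pi_N(z)\le\limsup_N\Pi_N(z)\le\mathbb P\left\{\min_{\sigma^2\le u\le\bar\sigma^2}B(u)\le z\right\}.\tag{3.12}$$

*Proof.* Run the procedure (3.4) independently on $m=\lfloor N^{1/4}\rfloor$ blocks of length $\lfloor N/m\rfloor$, and test the remaining specimens individually. The expectation is $cN+O(m)$. By (3.1) and Lyapunov's theorem, $Y(N)\xrightarrow{d}\varsigma Z$. This gives the lower bound.

For the upper bound, take any sequence of procedures. On the event $\{Y(N)\le z\}\setminus\mathcal B$ and for large $N$, we have $Q\le C_1T(N)\le2C_1N$ and

$$B_N(Q/N)+\frac A{\sqrt N}\le z+\eta_N.$$

If in addition $A>L\sqrt N$, then $B_N$ falls below $z+\eta_N-L$ on $[0,2C_1]$. By (3.7), the upper limit of this probability tends to zero as $L\to\infty$.

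If $A\le L\sqrt N$, Proposition 2 places $Q/N$ in $[(\sigma^2-\epsilon)^+,\bar\sigma^2+\epsilon]$, apart from an event of vanishing probability. The minimum of $B_N$ on that interval is then at most $z+\eta_N$. Apply (3.7), and let $\epsilon\to0$ and $L\to\infty$. ■

For $0<\epsilon<1$, let $b(N,\epsilon)$ be the least budget within which some procedure finishes with probability at least $1-\epsilon$. Define $z_\epsilon$ by $\mathbb P\{Z>z_\epsilon\}=\epsilon$.

**Corollary 2.** For every $p$,

$$\lim_{\epsilon\to0}\ \limsup_N\left|\frac{b(N,\epsilon)-cN}{\sqrt N}-\sigma z_\epsilon\right|=0.\tag{3.13}$$

If $\sigma=\bar\sigma$, then $b(N,\epsilon)=cN+\sigma z_\epsilon\sqrt N+o(\sqrt N)$ for each fixed $\epsilon$.

*Proof.* Fix $\eta>0$. The lower bound in (3.12) shows that a budget of $cN+(\sigma z_\epsilon+\eta)\sqrt N$ eventually suffices. The upper bound and the independence of Brownian increments give

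$$\liminf_N\,[1-\Pi_N(\sigma z_\epsilon-2\eta)]\ge\kappa\,\mathbb P\{\sigma Z>\sigma z_\epsilon-\eta\},$$

where $\kappa:=\mathbb P\{B(u)>-\eta\text{ for all }u\le\bar\sigma^2-\sigma^2\}>0$.

The ratio $\mathbb P\{\sigma Z>\sigma z_\epsilon-\eta\}/\epsilon$ exceeds $1$ and tends to infinity as $\epsilon\to0$. So the right side exceeds $\epsilon$ for small $\epsilon$. If $\sigma=\bar\sigma$, then $\kappa=1$ and it does so for every $\epsilon$. ■

**Remark 2.** A strong converse of first order holds under a much weaker restriction on the span. Let $c^*$ be the infimum, over all $n$, of the least expected cost per specimen for $n$ specimens with unrestricted pools. Then procedures using arbitrary pools of span at most $w_N=o(N)$ satisfy

$$\mathbb P\{T(N)\le(c^*-\epsilon)N\}\to0\qquad\text{for every }\epsilon>0.$$

To see this, use $m\to\infty$ blocks of length $n\sim N/m$, separated by gaps of length $w_N$, where $mw_N=o(N)$. No pool meets two blocks. Any procedure for one block can be interrupted after $Kn$ tests and completed individually. Hence

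$$c^*\le\mathbb E[\min\{T/n,K\}]+\mathbb P\{T>Kn\}\le(1+1/K)\,\mathbb E[\min\{T/n,K\}].$$

Now apply Lemma A2 with a large integer $K$.

**Open Questions.** For the family of all intervals, is $\sigma=\bar\sigma$ for all but countably many $p$? Does Theorem 3 hold for every $p$ when (F2) is dropped?

## 4 Appendix

The first lemma justifies (3.2).

**Lemma A1.** If $\mathbb E[e^{|Y|}]\le K$, then for $|t|\le1/2$,

$$\left|\ln\mathbb E[e^{tY}]-t\,\mathbb E[Y]-\frac{t^2}2\mathbb V[Y]\right|\le C(K)|t|^3.$$

*Proof.* The third derivative of $\ln\mathbb E[e^{tY}]$ is the third central moment of $Y$ under the density $e^{tY}/\mathbb E[e^{tY}]$. Since $\mathbb E[e^{tY}]\ge1/\mathbb E[e^{-tY}]\ge1/K$, this density is at most $Ke^{|Y|/2}$. The derivative is therefore bounded in terms of $K$, and Taylor's formula applies. ■

The second lemma shows that interleaving independent problems cannot defeat the law of large numbers. The *record* of a problem is the list of its tests and their outcomes.

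**Lemma A2.** Consider $m$ independent testing problems. Let $\Gamma_j\in[0,K]$ be a function of the final record of problem $j$. Suppose that $\mathbb E[\Gamma_j]\ge z$ for every procedure that solves problem $j$ alone by informative tests. If a procedure solves all the problems by informative tests, each confined to one problem, then

$$\mathbb P\left\{\frac1m\sum_{j=1}^m\Gamma_j\le z-\epsilon\right\}\le\frac{K^2}{m\epsilon^2},\qquad\epsilon>0.$$

*Proof.* Condition on the random device. Let $H_j(t)\in[0,K]$ be the least conditional expectation of $\Gamma_j$ over all continuations of the record of problem $j$ at time $t$. This is a submartingale. It starts at a value at least $z$ and ends at $\Gamma_j$. Hence $\Gamma_j\ge z+X_j$, where $X_j$ is the final value of its martingale part.

Since $H_j$ is a nonnegative submartingale,

$$\mathbb V[H_j(t+1)\mid\text{past}]\le\mathbb E[H_j(t+1)^2\mid\text{past}]-H_j(t)^2.$$

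Summing gives $\mathbb E[X_j^2]\le K^2$. At each step only one record changes, and the past determines which one. Thus the $X_j$ are orthogonal, and Chebyshev's inequality finishes the proof. ■

Finally, we quote the martingale invariance principle used in (3.7).

**Theorem A1** (see [4]). For each $N$, let $X_{N,t}$, $t\ge1$, be square integrable martingale differences. Let $\tau_N(u)$, $u\ge0$, be finite stopping times, nondecreasing and right continuous in $u$. Suppose that, for all $u\ge0$ and $\eta>0$,

$$\sum_{t\le\tau_N(u)}\mathbb E[X_{N,t}^2\mid\text{past}]\to u,\qquad\sum_{t\le\tau_N(u)}\mathbb E\left[X_{N,t}^2\mathbf 1\{|X_{N,t}|>\eta\}\mid\text{past}\right]\to0$$

in probability. Then the process $u\mapsto\sum_{t\le\tau_N(u)}X_{N,t}$ converges in distribution, in the Skorokhod space on $[0,\infty)$, to standard Brownian motion.
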